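# Unitary transformations, trajectories and the classification of Brownian bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khmaladze showed that the projected Brownian motions which arise as limits of empirical processes can be rotated into one another. We ask whether this can be done trajectory by trajectory, by a linear homeomorphism in the uniform norm. In general it cannot. Already for one score function there is a continuum of different classes, and they occur under every modulus of continuity weaker than Lipschitz. Yet the processes of the normal, exponential, gamma, Weibull and other familiar families all belong to the class of the standard bridge. If trajectories are compared modulo the integrated scores, the obstruction disappears for every family with finite Fisher information.

In statistical terms, rotations of finite rank can lose an unbounded amount of Kolmogorov–Smirnov efficiency, even in testing normality. For the familiar families we construct distribution free transformations whose loss is bounded over all alternatives.

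## 1. Introduction

Suppose $X_1,\dots,X_n$ are independent observations from a member of a regular family $F_\theta$ of continuous distributions on the line, $\hat\theta_n$ is the maximum likelihood estimator, and
$$
\hat u_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big[\mathbf 1\{F_{\hat\theta_n}(X_i)\le t\}-t\big].
$$
The limit of this parametric empirical process is a projected Brownian motion [8, 6, 11],
$$
v^Q(t)=w(t)-\sum_i\int_0^tq_i(s)\,ds\int_0^1q_i(s)\,w(ds).\tag{1}
$$
Here $w$ is a standard Brownian motion. The $q_i$ are an orthonormal basis of the space $Q$ spanned by the constant $1$ and the score functions, written in the time $t=F_\theta(x)$. When $Q$ consists of the constants, $v^Q$ is the standard Brownian bridge $u$.

Khmaladze [13] treats projected Brownian motions as so many Brownian bridges. He proves that a product of finitely many reflections turns $v^Q$ into any $v^R$ with $\dim R=\dim Q$. The transformation is one-to-one, so no information is lost. However, it involves stochastic integrals and is defined only for almost all trajectories. A Kolmogorov–Smirnov test sees only the uniform norm of a trajectory, and a one-to-one map may shrink that norm by any factor.

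Let us therefore call $v^Q$ and $v^R$ *pathwise equivalent* if some linear homeomorphism between their supports in $C[0,1]$ carries the distribution of one into that of the other. **Are all Brownian bridges pathwise equivalent?**

The following special case, proved in Section 4, shows what such an equivalence gives.

**Proposition 1.** *Consider the normal family with unknown mean and variance. There are a linear operator $A$ and a constant $M$ such that $A\hat u_n$ converges in distribution to the standard Brownian bridge, while for every $n$ and every non-constant sample*
$$
M^{-1}\|\hat u_n\|_\infty\le\|A\hat u_n\|_\infty\le M\|\hat u_n\|_\infty .
$$

Thus the Lilliefors statistic [15] lies, for all data, within constant factors of a statistic that uses Kolmogorov's table and comes from a one-to-one linear transformation.

Our answer to the general question has three parts.

- Modulo the integrated scores, a homeomorphism always exists, in any dimension and for any square integrable scores (Theorem 3).
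- If the scores have regular tails, $v^Q$ is pathwise equivalent to the standard bridge, and also to Brownian motion on the whole of $[0,1]$ (Theorem 5).
- In general the answer is no. Every equivalence class is meagre, and there is a continuum of classes (Theorem 6).

The known transformations do not settle the question. The martingale transformation [12] is discontinuous already for the standard bridge, where it reads $y(t)+\int_0^ty(s)(1-s)^{-1}ds$. The rotation of [13], which has since been applied to multivariate data, grouped data and regression [1, 2, 14], differs from the identity by an operator of finite rank once the time scale is fixed. Proposition 2 shows that no such operator can serve when the target scores have bounded variation and the given scores do not. In recent work on point processes [5, Assumption A4], bounded variation of the rotated indicator functions is imposed as a condition. For the processes (1), Theorem 3 shows that it can always be achieved by the choice of rotation. Representations of conditioned Gaussian processes are studied in [17], but we know of no earlier classification of these processes in the uniform norm.

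Two of our tools come from other fields. One is the multiscale decomposition of Tadmor, Nezzar and Vese [18]. The other is the $K$-functional of interpolation theory [4]. The closest work there is that of Ivanov and Kalton [7], who reduce interpolation of a subspace of codimension one to a shift on a weighted sequence space. They ask when an inclusion is an isomorphism, while we ask whether any isomorphism exists and require it to be unitary.

Section 2 restates the question in terms of two norms and treats operators of finite rank. The three theorems are proved in Section 3, and Section 4 contains examples.

## 2. Preliminaries: two norms and operators of finite rank

Let $H=L_2([0,1]^d)$, with norm $\|\cdot\|$. An absolutely continuous distribution in $\mathbb R^d$ is brought to this setting by the Rosenblatt transformation. Throughout, $Q$ and $R$ are finite-dimensional subspaces of $H$, not necessarily containing the constants, and $v^Q$ is defined as in (1). Put
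$$
Jh(x)=\int_{y\le x}h(y)\,dy,\qquad \|h\|_*=\|Jh\|_\infty,\qquad \|\phi\|_V=\sup\{\langle\phi,h\rangle:\|h\|_*\le1\}.
$$
Then $\|h\|_*\le\|h\|\le\|h\|_V$.

The space $\mathcal V=\{\phi\in H:\|\phi\|_V<\infty\}$ is the dual of $(H,\|\cdot\|_*)$. It contains the indicators of rectangles and so is dense in $H$. Consequently $\mathcal V\cap Q^\perp$ has codimension $\dim Q$ in $\mathcal V$ and is dense in $Q^\perp$. By the Hahn–Banach theorem,
$$
D_Q(h):=\min_{q\in Q}\|h-q\|_*=\sup\{\langle\phi,h\rangle:\ \phi\in\mathcal V\cap Q^\perp,\ \|\phi\|_V\le1\}.\tag{2}
$$
This is the linearized Kolmogorov distance from the alternative $h$ to the parametric family.

Let $C_0$ and $C_Q$ be the uniform closures of $JH$ and $JQ^\perp$. Each $\phi\in\mathcal V$ defines a continuous functional $y\mapsto y(\phi)$ on $C_0$, with $(Jh)(\phi)=\langle\phi,h\rangle$, and every continuous functional has this form. Hence $C_Q$ is the annihilator of $Q\cap\mathcal V$. With an orthonormal basis $e_i$ of $Q\cap\mathcal V$, the formula $\Pi_Qy=y-\sum_iy(e_i)Je_i$ defines a bounded projection of $C_0$ onto $C_Q$.

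We write $\asymp$ for two-sided inequalities with constants independent of the argument.

**Lemma 1.** *If $U:Q^\perp\to R^\perp$ is unitary and $\|Uh\|_*\le M\|h\|_*$, then $Jh\mapsto JUh$ extends to a bounded operator $A:C_Q\to C_R$, and $Av^Q$ is distributed as $v^R$. The two processes are pathwise equivalent if and only if there is a unitary $U$ with*
$$
\|Uh\|_*\asymp\|h\|_*,\qquad h\in Q^\perp.\tag{3}
$$

**Proof.** We use standard facts on Gaussian measures [3]. The Cameron–Martin space of $v^Q$ is $JQ^\perp$, and its support is $C_Q$. For any orthonormal basis $h_i$ of $Q^\perp$ we have $v^Q=\sum_iw(h_i)Jh_i$, with a.s. uniform convergence. Applying $A$ termwise gives the corresponding series for $v^R$. Under (3), $A$ is a homeomorphism. Conversely, a linear homeomorphism maps the Cameron–Martin space of a measure isometrically onto that of its image, and so it defines $U$. $\square$

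Condition (3) has a direct statistical meaning. A local alternative with direction $h\perp Q$ and amplitude $s$ adds the drift $sJh$ to $v^Q$. Let $\sigma_Q^2$ be the largest variance of $v^Q$. As the level $\alpha$ tends to $0$, the critical value of $\|v^Q\|_\infty$ behaves as $\sigma_Q\sqrt{2\log(1/\alpha)}$, and a fixed power is reached when $s\|h\|_*$ is within $O(1)$ of it. So the limiting Pitman efficiency (cf. [20]) of the transformed test, relative to the original test with its exact critical values, is
$$
\big(\sigma_Q\|Uh\|_*\big/\sigma_R\|h\|_*\big)^2.\tag{4}
$$
Pathwise equivalence says that (4) can be kept away from $0$ and $\infty$ for all alternatives at once.

**Proposition 2.** *Suppose $R\subset\mathcal V$ and $Q\not\subset\mathcal V$. Let $K$ be a unitary operator on $H$ such that $KR=Q$ and $K-I$ has finite rank. Then the ratio $\|K^*h\|_*/D_Q(h)$, $0\ne h\in Q^\perp$, has infimum $0$ and supremum $\infty$. In particular, for $U=K^*$ the efficiency (4) has infimum $0$.*

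**Proof.** Consider the finite-dimensional space $\mathcal N=(K-I)R^\perp=(I-K^*)Q^\perp$. If $g\perp\mathcal N+R$, then $K^*g=g+r$ with $r\in R$, and comparing norms gives $r=0$. Hence $g\perp KR$. This proves $Q\subset\mathcal N+R$, and therefore $\mathcal N\not\subset\mathcal V$.

Suppose $\|K^*h\|_*\le MD_Q(h)$ on $Q^\perp$. For $\phi\in\mathcal V\cap R^\perp$ we then have $\langle K\phi,h\rangle\le M\|\phi\|_VD_Q(h)$. This holds for all $h\in H$, because neither side changes when an element of $Q$ is added to $h$. So $K\phi\in\mathcal V$, and by density $\mathcal N\subset\mathcal V$, a contradiction.

Suppose instead $D_Q(h)\le M\|K^*h\|_*$ on $Q^\perp$. Let $\phi\in\mathcal V\cap Q^\perp$ and $g\in H$, and let $g_0$ be the projection of $g$ on $R^\perp$. Since $Jg_0=\Pi_RJg$,
$$
\langle K^*\phi,g\rangle=\langle\phi,Kg_0\rangle\le M\|\phi\|_V\|\Pi_R\|\,\|g\|_* .
$$
So $K^*\phi\in\mathcal V$, and again $\mathcal N\subset\mathcal V$. $\square$

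This covers the operator of [13, Theorem 7] with $G=F$, applied for instance to the normal or exponential scores and a polynomial target.

We shall also use two facts about $d=1$. First, $\mathcal V$ is then the space of functions of bounded variation. Namely, $\phi(t)=\mu_\phi((t,1])$ a.e. for a signed measure $\mu_\phi$ on $(0,1]$ of total variation $\|\phi\|_V$, and $y(\phi)=\int y\,d\mu_\phi$. By Helly's theorem, closed balls of $\mathcal V$ are compact in $H$.

Second, a bounded operator from a closed subspace of $C_0$ into $C_0$ has the form
$$
Ay(s)=\int y\,d\alpha_s,\tag{5}
$$
with measures $\alpha_s$ on $(0,1]$ of total variation at most $\|A\|$. This formula extends $A$, with the same norm, to bounded pointwise limits of sequences from the subspace. Identities such as $A^{-1}Ay=y$ survive by dominated convergence. This is how we apply $A$ to empirical processes. Weak convergence is understood in the space of bounded functions, as in [19].

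## 3. The main results

The geometry is as follows. A rough score cannot be moved to a smooth one continuously in finitely many steps. It can be moved in infinitely many, if each step is made small enough to offset the roughness it meets. This gives continuity modulo $JQ$. To control the full norm we shift coordinates along the whole sequence of scales, which works when the roughness sits at the ends of the interval. It may be impossible when the roughness is spread over the interval, because the measures $\alpha_s$ in (5) look uniform near almost every point.

### 3.1. Equivalence modulo the scores

The next lemma is the decomposition of [18], written in dual form. Its convergence in $L_2$ for arbitrary data was proved, for the total variation norm, in [16]. We include a proof because we need uniformity.

**Lemma 2.** *Let $\|q\|=1$ and $\rho_0=q$. Let $\rho_j$ be the point of $\{h:\|h\|_*\le2^{-j}\}$ nearest to $\rho_{j-1}$ in $H$. Put $q^j=q-\rho_j$ and $b_j(q)=2^{-j}\|q^j\|_V$. Then*
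$$
b_j(q)\le\tfrac12,\qquad\sum_{j>2k}b_j(q)\le\|\rho_k\|^2+2^{-k},
$$
*and $\|\rho_j\|\to0$, uniformly over $q$ in any compact set.*

**Proof.** Let $g_j=\rho_{j-1}-\rho_j$. By the characterization of the nearest point, $\langle g_j,h\rangle$ attains its maximum over the convex set at $h=\rho_j$. So $\gamma_j:=\langle g_j,\rho_j\rangle=2^{-j}\|g_j\|_V$, and
$$
\|\rho_{j-1}\|^2=\|\rho_j\|^2+\|g_j\|^2+2\gamma_j .
$$
Hence $\sum_{i>k}\gamma_i\le\|\rho_k\|^2/2$. Both inequalities now follow from $b_j\le\sum_{i\le j}2^{i-j}\gamma_i$. In particular $b_j\to0$.

The bounded sequence $\rho_j$ tends to $0$ weakly, because it does so against the dense set $\mathcal V$. Therefore
$$
\|\rho_j\|^2=\langle\rho_j,q\rangle-\langle\rho_j,q^j\rangle\le\langle\rho_j,q\rangle+b_j\to0 .
$$
The convergence is monotone and each $\rho_j$ is continuous in $q$, so Dini's theorem gives uniformity. $\square$

**Theorem 3.** *Let $Q\subset H$ be arbitrary, let $R\subset\mathcal V$, and let $\dim Q=\dim R=m$. There are a unitary operator $U:Q^\perp\to R^\perp$ and a constant $M$ such that*
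$$
M^{-1}D_Q(h)\le\|Uh\|_*\le MD_Q(h),\qquad h\in Q^\perp.\tag{6}
$$
*For fixed $R$, one constant serves all $Q$ with orthonormal bases in a given compact subset of $H^m$. If $d=1$, the dimension of $R$ may be arbitrary.*

**Proof.** We regard an $m$-tuple of functions as an operator from $\mathbb R^m$ to $H$. Apply Lemma 2 to each member of an orthonormal basis $q_1,\dots,q_m$ of $Q$, and let $q^j$ be the resulting tuple. Its Gram matrix $G_j$ tends to the identity. For large $j$, the tuple $a_j=q^jG_j^{-1/2}$ is an orthonormal basis of a subspace $Q_j\subset\mathcal V$, and $S_j=a_{j+1}^*a_j$ is close to the identity.

For $\phi\perp Q_j$ define
$$
T_j\phi=\phi-(a_j+a_{j+1})x,\qquad x=(I+S_j)^{-1}a_{j+1}^*\phi .
$$
For $m=1$ this is the reflection with a plus sign mentioned in [13, Section 3.1]. We have $a_{j+1}^*T_j\phi=0$ and
$$
\|T_j\phi\|^2=\|\phi\|^2-2x^T(I+S_j)x+x^T(2I+S_j+S_j^T)x=\|\phi\|^2 .
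$$
So $T_j$ maps $Q_j^\perp$ isometrically into $Q_{j+1}^\perp$.

Since $\phi\perp Q_j$, we may write
$$
a_{j+1}^*\phi=G_{j+1}^{-1/2}(q^{j+1}-q^j)^*\phi ,
$$
and each component of $q^{j+1}-q^j$ has norm $\|\cdot\|_*$ at most $2^{1-j}$. Thus $|x|\le C2^{-j}\|\phi\|_V$, and for large $j$
$$
\|T_j\phi-\phi\|_V\le\varepsilon_j\|\phi\|_V,\qquad\varepsilon_j=C\sum_{i=1}^m\big[b_j(q_i)+b_{j+1}(q_i)\big],
$$
with constants $C$ depending only on $m$. Choose $k$ so that this holds for $j\ge k$ and $\prod_{j\ge k}(1+\varepsilon_j)\le3/2$. By Lemma 2, one $k$ serves a whole compact set of bases.

For $\phi\in\mathcal V\cap Q_k^\perp$ the limit $T\phi=\lim_jT_j\cdots T_k\phi$ exists in $\mathcal V$, and
$$
\|T\phi-\phi\|_V\le\tfrac12\|\phi\|_V,\qquad\|T\phi\|=\|\phi\|,\qquad T\phi\perp Q .
$$
The operators $\phi\mapsto\phi+s(T\phi-\phi)$, $0\le s\le1$, are all bounded below in the norm of $\mathcal V$. By stability of the index [9, Chapter IV, §5], their ranges all have the same codimension $m$ in $\mathcal V$. Hence $T$ maps $\mathcal V\cap Q_k^\perp$ *onto* $\mathcal V\cap Q^\perp$.

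It remains to pass from $R$ to $Q_k$. As in [13, Section 3.4], a product $K$ of $m$ reflections does this. The $i$th reflection is along $g\pm g'$, where $g$ is the current image of the $i$th basis function of $R$ and $g'$ is the $i$th component of $a_k$. Choose the sign so that $\|g\pm g'\|^2\ge2$. This reflection is an involution, and its norm on $\mathcal V$ is at most $1+2\|g\pm g'\|_V$. Since $b_k\le1/2$, the norms of $K$ and $K^{-1}$ on $\mathcal V$ are bounded in terms of $k$ and $R$.

So $TK$ is an isomorphism of $\mathcal V\cap R^\perp$ onto $\mathcal V\cap Q^\perp$, and it extends to a unitary operator from $R^\perp$ to $Q^\perp$. Let $U$ be the inverse of this extension. By (2), $D_R(Uh)\asymp D_Q(h)$. For $g\perp R$ we have $D_R(g)\le\|g\|_*\le\|\Pi_R\|D_R(g)$, and (6) follows.

For $d=1$, any two subspaces of $\mathcal V$ give pathwise equivalent processes by Theorem 5, whose proof is independent of this one. This gives the last assertion. $\square$

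Extend $U$ by zero on $Q$. Then $Jh\mapsto JUh$ extends to an operator $A$ from $C_0$ onto $C_R$, such that $Av^Q$ is distributed as $v^R$ and
$$
\|Ay\|_\infty\asymp\min_{q\in Q}\|y-Jq\|_\infty .\tag{7}
$$
For $d=1$, relation (7) also holds for empirical trajectories. Indeed, the kernel $JQ$ is finite-dimensional, so $A$ has a bounded right inverse $B$, and the relation $y-BAy\in JQ$ passes to bounded pointwise limits. Thus, for every sample, the transformed statistic is comparable with the linearized minimum distance Kolmogorov statistic.

In the following corollary $d=1$, and $A_\theta$ is this operator for the score space $Q_\theta$ and the standard bridge as target. The estimator $\hat\theta_n$ need not be efficient.

**Corollary 4.** *Suppose the parameter set is open and $Q_\theta$ has an orthonormal basis $q_\theta$ which is continuous in $\theta$ in the norm of $H$. Suppose that, uniformly in $t$,*
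$$
\hat u_n=u_n+\zeta_n^TJq_\theta+o_P(1),\qquad\zeta_n=O_P(1),
$$
*where $u_n$ is the empirical process of the $F_\theta(X_i)$. Let $\tilde\theta_n$ be a consistent estimator with countably many values, computed from the first $o(n)$ observations. Then $A_{\tilde\theta_n}\hat u_n$ converges in distribution to the standard Brownian bridge.*

**Proof.** Omitting $o(n)$ observations changes $u_n$ by $o_P(1)$. So on a suitable probability space $u_n=u^{(n)}+o_P(1)$, with standard bridges $u^{(n)}$ independent of $\tilde\theta_n$. By Theorem 3, $\|A_{\tilde\theta_n}\|=O_P(1)$. Hence
$$
A_{\tilde\theta_n}Jq_\theta=A_{\tilde\theta_n}J(q_\theta-q_{\tilde\theta_n})=o_P(1),
$$
and $A_{\tilde\theta_n}\hat u_n=A_{\tilde\theta_n}u^{(n)}+o_P(1)$. For each fixed $\vartheta$, the process $A_\vartheta u$ is a standard bridge, because $u$ differs from $v^{Q_\vartheta}$ by an element of $JQ_\vartheta$. Conditioning on $\tilde\theta_n$ ends the proof. $\square$

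**Remark.** The auxiliary estimator only selects the operator, and the whole sample enters $\hat u_n$. For location and scale families $Q_\theta$ is constant and $\tilde\theta_n$ is not needed.

### 3.2. Scores with regular tails

From now on $d=1$. Let $\Delta$ run over the intervals $(2^{-j-1},2^{-j})$ and $(1-2^{-j},1-2^{-j-1})$, $j\ge1$, and let $g_\Delta$ be the average of $g$ over $\Delta$. Call a finite-dimensional space $E$ of functions on $(0,1)$ *tame* if there is a constant $C$ such that, for all $g\in E$ and all $\Delta$, the total variation of $g$ on $\Delta$ satisfies
$$
\mathrm{TV}_\Delta(g)\le C\Big(\frac1{|\Delta|}\int_\Delta(g-g_\Delta)^2dt\Big)^{1/2}<\infty.\tag{8}
$$

**Theorem 5.** *If $Q\subset E+\mathcal V$ for some tame $E$, then $v^Q$ is pathwise equivalent to the standard Brownian motion. In particular, all these processes are pathwise equivalent to the standard bridge and to each other.*

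We first solve the problem for sequences, where no condition on $Q$ is needed.

**Lemma 3.** *Let $\tau_j>0$ satisfy $1<\lambda\le\tau_{j+1}/\tau_j\le\Lambda$, and let $\ell\subset\ell_2$ be the space with norm $\|x\|_\ell=\sum_{j\ge1}\tau_j|x_j|$. For every finite-dimensional $Q\subset\ell_2$ there is an operator $W$ on $\ell_2$, with $WW^*=I$ and kernel $Q$, which maps $\ell$ boundedly onto $\ell$.*

**Proof.** Call an operator admissible if it is bounded and surjective on both $\ell_2$ and $\ell$.

*Step 1: reductions.* It suffices to find an admissible $W$ with kernel $Q$. To see this, orthonormalize the coordinate vectors $e_1,e_2,\dots$ in the inner product $\langle(WW^*)^{-1}x,y\rangle$, and call the result $Te_1,Te_2,\dots$. Then $T$ is invertible on $\ell_2$, and $WW^*=TT^*$. Both $T$ and $T^{-1}$ preserve the span of $e_1,\dots,e_j$, so
$$
\|T^{\pm1}e_j\|_\ell\le\|T^{\pm1}\|\sum_{i\le j}\tau_i\le C\tau_j .
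$$
Thus $T$ is an automorphism of $\ell$, and $T^{-1}W$ has all the required properties.

Admissible operators can be composed, so we may assume that $Q$ is spanned by one vector $q$. If $q\in\ell$, reflect $q$ to a multiple of $e_1$ and apply the backward shift. Suppose then that $q\notin\ell$. After changes of sign, $q_j\ge0$ for all $j$.

*Step 2: choice of indices.* The numbers
$$
\omega_j=\sum_{i\le j}\tau_iq_i+\tau_j\Big(\sum_{i>j}q_i^2\Big)^{1/2}
$$
increase to infinity, while $\omega_j/\tau_j\to0$. We use the usual discretization of a $K$-functional [4]. Put $j_1=1$, and let $j_{k+1}$ be the first $j>j_k$ for which
$$
\omega_j\ge4\omega_{j_k}\quad\text{and}\quad\omega_j/\tau_j\le\omega_{j_k}/(4\tau_{j_k}).\tag{9}
$$
Write $t_k=\tau_{j_k}$, $a_k=\omega_{j_k}$ and $c_k=a_k/t_k$, and put $j_0=a_0=0$. Let $x^k$ be the restriction of $x$ to the gap $j_k<j<j_{k+1}$. For $k\geq1$, the geometric growth of $\tau_j$ gives
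$$
t_k\|x^k\|_2\le\|x^k\|_\ell\le Ct_{k+1}\|x^k\|_2.\tag{10}
$$

*Step 3: moving $q$ onto these indices.* To each coordinate $x_{j_k}$ add
$$
t_k^{-1}\sum_{j_{k-1}<i<j_k}\tau_ix_i+\langle x^k,q^k\rangle/\|q^k\|_2 ,
$$
omitting the last term if $q^k=0$. By (10), this operation is bounded on both spaces. Its inverse subtracts the same quantities. The new coordinate $c_k'$ of $q$ at $j_k$ satisfies
$$
0\le a_k-t_kc_k'\le a_{k-1}+t_kc_{k+1}\le a_k/2 .
$$
Multiplying this coordinate by a factor in $[1,2]$, we make it equal to $c_k$.

Now consider a non-empty gap. Its last index $j=j_{k+1}-1$ violates one of the conditions (9). If it violates the first, then $\|q^k\|_\ell\le\omega_j<4a_k$, and we put $k'=k$. Otherwise
$$
\|q^k\|_2\le c_k<4\omega_j/\tau_j\le4\Lambda c_{k+1},
$$
and we put $k'=k+1$. In both cases (10) gives
$$
\|q^k\|_2\le Cc_{k'},\qquad\|q^k\|_\ell\le Ct_{k'}c_{k'} .
$$
Each value of $k'$ occurs at most twice. Therefore $x\mapsto x-\sum_kx_{j_{k'}}q^k/c_{k'}$ is bounded on both spaces, and so is its inverse, obtained by changing the sign of the sum. This map clears the gaps, and we are left with $q=\sum_kc_ke_{j_k}$.

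*Step 4: a shift.* Keep the coordinates in the gaps, and replace each $\xi_k=x_{j_k}$ by
$$
\eta_k=\xi_{k+1}-(c_{k+1}/c_k)\xi_k .
$$
Since $c_{k+1}/c_k\le1/4$, this map is bounded and surjective on $\ell_2$, and its kernel is spanned by $q$. With $\sigma_k=a_k/c_{k+1}$ we also have
$$
\sigma_k\eta_k=(a_k/a_{k+1})\,t_{k+1}\xi_{k+1}-t_k\xi_k .
$$
Since $a_k/a_{k+1}\le1/4$, the map is an isomorphism of $\ell$ onto the weighted $\ell_1$ space in which each weight $t_k$ is replaced by $\sigma_k$.

Finally, $t_k<\sigma_k<t_{k+1}$. Permute the coordinates in each block $j_k\le j<j_{k+1}$ so that the new weights are in increasing order. The $j$th weight then lies in $[\tau_j,\tau_{j+1}]$, and we are back in $\ell$. The composite operator is admissible. $\square$

**Proof of Theorem 5.** Form an orthonormal system from the following functions:

- the constant $1$;
- the Haar functions of the intervals $[0,1]$, $[0,2^{-j}]$ and $[1-2^{-j},1]$, $j\ge1$;
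- for each $\Delta$, an orthonormal basis of $\{(g-g_\Delta)\mathbf 1_\Delta:g\in E\}$.

The first two kinds span all functions of $H$ which are constant on every $\Delta$. So the closed span $H_0$ of the system contains $E\cap H$.

Give each function $e$ of the system the weight $\tau(e)=L^{-1/2}$, where $L$ is the length of its interval. Then
$$
\|e\|_V\le C\tau(e),\qquad\sup_t\sum_e\tau(e)|Je(t)|\le C.\tag{11}
$$
The first inequality is evident for the first two kinds. For the third kind it follows from (8), since a function with mean zero is bounded by its variation. For the second inequality, a function of the third kind contributes at most $\mathbf 1_\Delta(t)$, and there are at most $\dim E$ of them for each $\Delta$. The Haar function of $[0,2^{-j}]$ contributes at most $2^jt\,\mathbf 1\{t\le2^{-j}\}$, and these bounds sum to at most $2$. The right end is symmetric.

Integrating the second inequality against $|\mu_\phi|$ gives
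$$
\sum_e\tau(e)|\langle\phi,e\rangle|\le C\|\phi\|_V .
$$
With the first inequality, this shows that the orthogonal projection $P$ on $H_0$ is bounded on $\mathcal V$. It also shows that on $H_0$ the norm $\|\cdot\|_V$ is equivalent to the weighted $\ell_1$ norm of the coefficients.

In particular $(I-P)Q\subset\mathcal V$. Add an orthonormal basis of $(I-P)Q$ to the system, with weights $1$. Then (11) and its consequences remain true, and now $Q\subset H_0$.

Each weight $2^{j/2}$, $j\ge0$, occurs at least once and at most $m$ times, for some $m$. Number the system by increasing weight, and replace $\tau_j$ by the geometric mean of $\tau_j,\dots,\tau_{j+m-1}$. The new weights are equivalent to the old ones and satisfy the condition of Lemma 3.

Take $W$ from that lemma on $H_0$, and the identity on $H_0^\perp$. Then $W$ maps $Q^\perp$ unitarily onto $H$, and it maps $\mathcal V$ boundedly onto $\mathcal V$. For $h\perp Q$ and $\phi\in\mathcal V$,
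$$
\langle Wh,W\phi\rangle=\langle h,\phi\rangle .
$$
Boundedness on $\mathcal V$ gives $\|h\|_*\le C\|Wh\|_*$, and the open mapping theorem gives the reverse inequality. This is (3) with $R=\{0\}$. $\square$

**Remark.** The transformation of [13, Theorem 6] produces a Brownian motion outside a set of positive measure. Theorem 5 produces one on the whole interval, and the number of estimated parameters plays no role.

### 3.3. A continuum of different bridges

Let $\mathcal S$ be a separable Banach space, continuously embedded in $H$, which contains $C^\infty[0,1]$ as a dense subset and in which
$$
\|\cos2\pi Nt\|_{\mathcal S}=o(N),\qquad N\to\infty.\tag{12}
$$
One may take $H$ itself or $C[0,1]$. One may also take the closure of the smooth functions in the Hölder norm of any concave modulus $\omega$ with $\omega(\delta)/\delta\to\infty$ as $\delta\to0$, for then the norm in (12) is $O(1/\omega(1/N))$.

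Let $Q(q)$ denote either the span of $q$, as for the $q$-projected Brownian motions of [13], or the span of $1$ and $q$, as for a family with one parameter. The theorem holds for both.

**Theorem 6.** *(i) For every finite-dimensional $R\subset H$, the set of $q\in\mathcal S$ for which $v^{Q(q)}$ is pathwise equivalent to $v^R$ is meagre.*

*(ii) There is a continuum of functions $q\in\mathcal S$ whose processes are pairwise inequivalent.*

**Proof.** *A residual set.* For integers $k,N\ge1$ choose $\varepsilon(k,N)\in(0,N^{-2}]$ so that
$$
\|\phi\|_V\le k,\quad\phi\perp R\cap\mathcal V,\quad\min_{r\in R}\|\phi-r\|\le\varepsilon(k,N)\quad\Longrightarrow\quad\|\phi\|\le N^{-2}.\tag{13}
$$
This is possible by compactness of the ball of $\mathcal V$. Otherwise a limit point would be a non-zero element of $R\cap\mathcal V$ orthogonal to $R\cap\mathcal V$.

Let $O_k$ be the set of $q\in\mathcal S$ for which there are a smooth function $p$, an integer $N\ge k$ and a number $L\ge k(1+\|p\|_\infty+\|p'\|_\infty)$ such that
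$$
\|q/L-\psi\|<\varepsilon(k,N),\qquad\text{where}\quad\psi(t)=\frac{p(t)}L+\frac{\cos2\pi Nt}{2\pi N}.\tag{14}
$$
The set $O_k$ is open. It is also dense: it contains $L\psi$, which by (12) tends to $p$ in $\mathcal S$ when $N\to\infty$ with $p$ and $L$ fixed.

Fix $q\in\bigcap_kO_k$ and put $Q=Q(q)$. We show that $v^Q$ is not equivalent to $v^R$. Below, $N$, $L$, $\psi$ and the objects built from them depend on $k$, and limits are taken as $k\to\infty$.

*Two trajectories with the same score.* For $t\in[0,1)$ let $\Delta_t$ be the interval of the form $[i/N,(i+1)/N)$ which contains $t$. Put
$$
y(s)=\sin2\pi Ns,\qquad y_t=Ny\,\mathbf 1_{\Delta_t}.
$$
Both functions are absolutely continuous and vanish at $0$ and $1$. Their derivatives have norm at most $5N^{3/2}$ in $H$. Since $|\psi'+y|\le1/k$, both $\langle y',\psi\rangle$ and $\langle y_t',\psi\rangle$ are within $1/k$ of $1/2$. By (14), uniformly in $t$,
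$$
\langle y',q\rangle/L\to\tfrac12,\qquad\langle y_t',q\rangle/L\to\tfrac12 .
$$
As $L\to\infty$ and $\|y\|_\infty=1$, it follows that $q\notin\mathcal V$. Thus $Q\cap\mathcal V$ contains at most the constants, and so $y,y_t\in C_Q$. It also follows that for large $k$ there are numbers $\gamma_t\in[0,2]$ with
$$
y-\gamma_ty_t\in JQ^\perp.\tag{15}
$$

*A small functional.* Suppose that $U$ satisfies (3), and let $A:C_Q\to C_R$ be the corresponding homeomorphism. Put $B=A^{-1}\Pi_R$, and let $M$ bound the norms of $A$ and $B$. Represent $A$ by measures $\alpha_s$ and $B$ by measures $\beta_s$, as in (5).

Define $\phi\in\mathcal V$ by $z(\phi)=(Bz)(\psi)$, $z\in C_0$. Let $\nu$ be the Lebesgue measure plus the unit mass at $1$. Then $|\mu_\psi|\le2\nu$, and hence
$$
|\mu_\phi|\le\mu:=2\int|\beta_s|\,\nu(ds).
$$
The measure $\mu$ has mass at most $4M$ and *does not depend on $k$*.

Since $\Pi_R$ annihilates $J(R\cap\mathcal V)$, we have $\phi\perp R\cap\mathcal V$. For $h\perp R$,
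$$
\langle\phi,h\rangle=\langle\psi,U^{-1}h\rangle=\langle\psi-q/L,\,U^{-1}h\rangle\le\varepsilon(k,N)\|h\| .
$$
So for $k\ge4M$, implication (13) gives $\|\phi\|\le N^{-2}$.

*Truncation.* By (15), the function $A(y-\gamma_ty_t)=JU(y'-\gamma_ty_t')$ has a derivative of norm at most $15N^{3/2}$. Let $z_t$ be this function truncated at the levels $\pm M$. Truncation does not increase the norm of the derivative, so
$$
|z_t(\phi)|\le15N^{-1/2}.
$$
On the other hand, $(Ay)(\phi)=y(\psi)\to1/2$. Since $|Ay|\le M$, we have pointwise $|Ay-z_t|\le2\min(M,|Ay_t|)$. Integrating against $\mu$ and averaging over $t$, we obtain
$$
\frac12+o(1)\le2\int\!\!\int_0^1\min\big(M,|Ay_t(s)|\big)\,dt\,\mu(ds).\tag{16}
$$

Fix $s$, and let $f_s$ be the density of the absolutely continuous part of $\alpha_s$. The function $y$ has integral zero over $\Delta_t$. Therefore
$$
|Ay_t(s)|=N\Big|\int_{\Delta_t}y\,d\alpha_s\Big|\le\frac{|\alpha_s-f_s(t)\,\mathrm{Leb}|(\Delta_t)}{|\Delta_t|}.
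$$
By the Lebesgue differentiation theorem for measures, this tends to $0$ for almost every $t$. By dominated convergence, first in $t$ and then in $s$, the right side of (16) tends to $0$. This contradiction proves (i).

*The number of classes.* Pathwise equivalence is an analytic subset of $\mathcal S\times\mathcal S$. Indeed, extend $U$ by zero and regard it as a point of the unit ball of operators on $H$, which is a Polish space in the strong topology. The requirements that $U^*U$ and $UU^*$ be the projections on $Q(q)^\perp$ and $Q(\tilde q)^\perp$, and that (3) hold, are Borel conditions on $(q,\tilde q,U)$.

So the relation has the Baire property, and by (i) all its sections are meagre. By the Kuratowski–Ulam theorem it is meagre. Mycielski's theorem states that for a meagre relation on a non-empty perfect Polish space there is a Cantor set in which no two distinct points are related. This proves (ii). For these facts see [10, Theorems 21.6, 8.41 and 19.1]. $\square$

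**Remark.** In terms of moduli of continuity the threshold is exact. All Lipschitz scores give a single class by Theorem 5, and every weaker modulus gives a continuum of classes. These examples are statistically regular: a bounded non-constant $q$ is, up to centring, the score at $\theta=0$ of the exponential family with densities proportional to $e^{\theta q}$. By part (i), even a countable list of standard processes cannot represent them all.

## 4. Some illustrations

Condition (8) is easy to check for the usual families. By exponential polynomials we mean solutions of homogeneous linear differential equations with constant coefficients.

**Lemma 4.** *Let $F$ have a log-concave density $f$, and let $\mathcal E$ be a finite-dimensional space of exponential polynomials. Then $\{p\circ F^{-1}:p\in\mathcal E\}$ is tame.*

**Proof.** The function $g=f\circ F^{-1}$ is positive and concave on $(0,1)$. Hence on each $\Delta$ it varies by a factor of at most $2$ and is at least $2g(1/2)|\Delta|$. So the intervals $F^{-1}(\Delta)$ have length at most some $\delta_0$, and $f$ varies on each of them by a factor of at most $2$. It is therefore enough to prove (8) for $p$ itself, on intervals of length $\delta\le\delta_0$.

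All $p\in\mathcal E$, together with the constants, solve one equation $P(d/dx)p=0$ of some order $m\ge2$. Rescaling the interval to $[0,1]$ multiplies the roots of $P$ by $\delta$. Both sides of (8) are then continuous functions of $\delta\in[0,\delta_0]$ and of the vector $(p'(0),\dots,p^{(m-1)}(0))$. They are homogeneous in this vector and positive on its unit sphere, so their ratio is bounded. $\square$

An increasing change of the variable $x$ does not alter $Q$. We obtain the following list.

| Family | Why Theorem 5 applies |
|---|---|
| normal, lognormal | Lemma 4, with scores $x$, $x^2$ |
| exponential | Lemma 4, with score $x$ |
| gamma, shape and scale | Lemma 4 for $\log X$, with scores $x$, $e^x$ |
| Weibull, shape and scale | Lemma 4 for standardized $\log X$, with scores $e^x$, $x(e^x-1)$ |
| Cauchy, location and scale | $Q\subset\mathcal V$ |
| logistic and Laplace, location and scale | $Q\subset E+\mathcal V$, with $E$ spanned by $\log\min(t,1-t)$, which is tame by scaling |

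For each of these families, $v^Q$ can be rotated into the standard bridge so that the efficiency (4) stays between two positive constants.

**Proof of Proposition 1.** Here $Q$ consists of the polynomials of degree at most $2$ in the normal quantile function. Only the constants among them are bounded, so $C_Q$ is the space of all continuous functions vanishing at $0$ and $1$. Lemma 4 and Theorem 5 give a linear homeomorphism $A$ of this space which carries $v^Q$ into $u$.

Every trajectory of $\hat u_n$ is a bounded pointwise limit of elements of $C_Q$. The extensions (5) of $A$ and $A^{-1}$ therefore give the two inequalities. Finally, $\hat u_n$ converges in distribution to $v^Q$ by [8, 6], and the continuous mapping theorem applies. $\square$

The classification is a feature of the uniform norm. For the omega-square norm $\|Jh\|$ there is only one class. Indeed, the eigenvalues $\nu_k$ of the form $\|Jh\|^2$ on $Q^\perp$ satisfy $\lambda_{k+\dim Q}\le\nu_k\le\lambda_k$, where $\lambda_k=((k-1/2)\pi)^{-2}$. Matching the eigenfunctions for $Q$ and $R$ in order therefore changes this norm by at most a constant factor.

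Two matters are left open. We have not computed the best constant in Proposition 1, so the results limit the worst loss of efficiency but do not compare the tests at a given alternative. Also, Theorems 5 and 6 do not give a necessary and sufficient condition on $Q$ for membership in the class of the standard bridge.

## References

1. Algeri, S. (2022). K-2 rotated goodness-of-fit for multivariate data. arXiv:2202.02597.
2. Algeri, S. and Khmaladze, E.V. (2024). On the statistical analysis of grouped data: when Pearson $\chi^2$ and other divisible statistics are not goodness-of-fit tests. arXiv:2406.09195.
3. Bogachev, V.I. (1998). *Gaussian Measures*. Amer. Math. Soc.
4. Brudnyi, Yu.A. and Krugljak, N.Ya. (1991). *Interpolation Functors and Interpolation Spaces*, Vol. I. North-Holland.
5. Can, S.U., Khmaladze, E.V. and Laeven, R.J.A. (2026). Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814.
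6. Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. *Ann. Statist.* **1** 279–290.
7. Ivanov, S. and Kalton, N. (2001). Interpolation of subspaces and applications to exponential bases in Sobolev spaces. arXiv:math/0104130.
8. Kac, M., Kiefer, J. and Wolfowitz, J. (1955). On tests of normality and other tests of goodness of fit based on distance methods. *Ann. Math. Statist.* **26** 189–211.
9. Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.
10. Kechris, A.S. (1995). *Classical Descriptive Set Theory*. Springer.
11. Khmaladze, E.V. (1979). The use of $\omega^2$ tests for testing parametric hypotheses. *Theory Probab. Appl.* **24** 283–301.
12. Khmaladze, E.V. (1981). Martingale approach in the theory of goodness-of-fit tests. *Theory Probab. Appl.* **26** 240–257.
13. Khmaladze, E. (2016). Unitary transformations, empirical processes and distribution free testing. *Bernoulli* **22** 563–588.
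14. Khmaladze, E.V. (2020). Distribution free testing for linear regression. Extension to general parametric regression. arXiv:2002.02594.
15. Lilliefors, H.W. (1967). On the Kolmogorov–Smirnov test for normality with mean and variance unknown. *J. Amer. Statist. Assoc.* **62** 399–402.
16. Modin, K., Nachman, A. and Rondi, L. (2019). A multiscale theory for image registration and nonlinear inverse problems. *Adv. Math.* **346** 1009–1066.
17. Sottinen, T. and Yazigi, A. (2014). Generalized Gaussian bridges. *Stochastic Process. Appl.* **124** 3084–3105.
18. Tadmor, E., Nezzar, S. and Vese, L. (2004). A multiscale image representation using hierarchical $(BV,L^2)$ decompositions. *Multiscale Model. Simul.* **2** 554–579.
19. van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.
20. Wieand, H.S. (1976). A condition under which the Pitman and Bahadur approaches to efficiency coincide. *Ann. Statist.* **4** 1003–1011.
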